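# Binary Dual Solutions for Node-targeted Attacks in Service Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note considers the bilevel model of Fortz, Mycek, Pióro and Tomaszewski, in which an attacker deletes nodes of a network and an operator then places at most $M$ controllers. The reduction of that model to one level rests on an integrality theorem: for every fixed attack, the linear relaxation of the operator's problem has a binary optimal solution, and its dual has an optimal solution that is binary except for the multiplier of the controller budget. We give a short proof of both statements and of the side conditions used to strengthen the reformulation. The proof adds up selected constraints of the operator's problem, and one inequality replaces the case-by-case verification of the dual. The same argument gives a single-level formulation for nonnegative node weights.

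**KEYWORDS**

service networks, node attacks, controller placement, bilevel optimization, linear programming duality

## 1 | INTRODUCTION

We consider a network whose nodes work only while they can reach a controller. An attacker removes some nodes, which may break the network into components. The operator, who knows the attack, places at most $M$ controllers, and a node survives if its component receives one. The attacker wants as few survivors as possible.

Fortz, Mycek, Pióro and Tomaszewski [4] describe the operator's response by a multicommodity flow problem and replace it with the dual of its linear relaxation. Three results justify the formulation they obtain. The relaxation is exact [4, Theorem 1]. The dual has an optimal solution whose flow and capacity multipliers are binary [4, Theorem 3]. Finally, this solution can be required to satisfy several side conditions [4, Corollary 4].

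We prove all three results by one short argument. A dual solution is a recipe for adding up primal constraints, and its flow and capacity multipliers are binary when the recipe uses each of these constraints at most once. It is therefore enough to derive a tight upper bound without reusing any of them. The only result we rely on is weak duality.

Section 2 discusses earlier work, and Section 3 defines the two linear programs. Section 4 states the theorem and the resulting single-level formulation. Section 5 compares the proofs and treats node weights, and Section 6 concludes. The complete proof of the theorem is in Appendix A and can be read directly after Section 4.

## 2 | RELATED WORK

The game between the attacker and the operator was introduced in [8] and developed in [4]. Gutowski et al. [5] study its complexity. They show that a best response to a fixed attack can be found in linear time, while the decision problem of an attacker who moves first is NP-complete. Dualizing the follower's problem is a standard step in network interdiction; see Wood [9] and, for node deletion, Shen, Smith and Goli [7].

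To our knowledge, the only earlier proof of the results considered here is in [4, Appendix A]. We take from it the idea of setting the budget multiplier $B$ equal to a component size and distinguishing $B$ nodes in each large component. Our dual solution has essentially the same form as theirs. Our contribution is the simpler way of producing it and showing that it is feasible.

The other ingredients are classical. Adding flow conservation constraints over a set of nodes is the usual proof that a cut bounds a flow [3]. Here it produces covering inequalities of the kind used by Church and ReVelle [1]. Writing the sum of the $M$ largest numbers as $M$ times a threshold plus the excesses over it is also well known; see [6] and [4, Section 5.1.3].

## 3 | NOTATION AND PROBLEM DESCRIPTION

### 3.1 | Notation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite simple undirected graph, let $\Delta(i)$ be the set of neighbors of node $i$, and let $M\ge 0$ be an integer. An *arc* is an ordered pair of adjacent nodes. An *attack* is a vector $a\in\{0,1\}^{\mathcal V}$, and $A=\{i\in\mathcal V:a_i=1\}$ is the set of attacked nodes.

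A *component* is the node set of a connected component of $\mathcal G-A$. We list the component sizes as $n_1\ge n_2\ge\cdots$ and continue the list with zeros. Since a controller serves only its own component, the largest possible number of surviving nodes is

$$\Theta(a)=n_1+\dots+n_M. \tag{1}$$

For linear forms $L$ and $L'$, we write $L\succeq L'$ if every coefficient of $L-L'$ is nonnegative.

### 3.2 | Problem description

Variable $s_i$ indicates a controller at node $i$. Each node $v$ sends its own commodity towards the controllers, and $z^v_{ij}$ is the flow of this commodity on arc $(i,j)$. A commodity may not enter its source, so $z^v_{iv}$ is not a variable and stands for $0$. We use the abbreviations

$$\mathrm{in}^v_i=\sum_{j\in\Delta(i)}z^v_{ji},\qquad \mathrm{out}^v_i=s_i+\sum_{j\in\Delta(i)}z^v_{ij}.$$

In particular, $\mathrm{in}^v_v=0$. For a fixed attack, the relaxation of the operator's problem [4, (17d)–(17j)] reads as follows, with the dual variables shown in brackets.

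$$\text{maximize}\quad \sum_{v\in\mathcal V}\mathrm{out}^v_v\quad\text{over } s,z\ge 0\text{, subject to} \tag{2a}$$

$$[B]\qquad \sum_{i\in\mathcal V}s_i\le M, \tag{2b}$$

$$[y^v_i]\qquad \mathrm{in}^v_i-\mathrm{out}^v_i\le 0,\qquad i,v\in\mathcal V,\ i\ne v, \tag{2c}$$

$$[t^v_i]\qquad \mathrm{out}^v_i\le 1-a_i,\qquad i,v\in\mathcal V. \tag{2d}$$

The bounds $s_i\le 1$ follow from (2d). The dual problem [4, (18)] is

$$\text{minimize}\quad MB+\sum_{i,v\in\mathcal V}(1-a_i)\,t^v_i\quad\text{over } B,t,y\ge 0\text{, subject to} \tag{3a}$$

$$[s_i]\qquad B-\sum_{v\ne i}y^v_i+\sum_{v\in\mathcal V}t^v_i\ge 1,\qquad i\in\mathcal V, \tag{3b}$$

$$[z^v_{vj}]\qquad t^v_v+y^v_j\ge 1,\qquad (v,j)\text{ an arc}, \tag{3c}$$

$$[z^v_{ij}]\qquad t^v_i+y^v_j-y^v_i\ge 0,\qquad (i,j)\text{ an arc},\ v\notin\{i,j\}. \tag{3d}$$

We will need only the definition of the dual. Multiply (2b)–(2d) by nonnegative numbers $B,y^v_i,t^v_i$ and add them, obtaining an inequality $L\le r$. Constraints (3b)–(3d) say exactly that $L\succeq\sum_v\mathrm{out}^v_v$, and the objective (3a) equals $r$.

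### 3.3 | Example

Take the path with nodes $1,2,\dots,8$, and let $A=\{4,7\}$ and $M=1$. The components are $\{1,2,3\}$, $\{5,6\}$ and $\{8\}$, so $\Theta(a)=3$.

An unattacked node contributes at most $1$ to (2a). It also contributes at most the sum of $s_i$ over its component, as (5) in Appendix A shows. Attacked nodes contribute nothing. Using the first bound for node $3$ and the second for nodes $1,2,5,6,8$, we bound (2a) by

$$1+2(s_1+s_2+s_3)+2(s_5+s_6)+s_8\le 1+2M=3.$$

The general proof is this calculation, with $n_{M+1}$ in place of $2$.

## 4 | INTEGRALITY AND THE SINGLE-LEVEL FORMULATION

The following statement contains Theorem 1, Theorem 3 and Corollary 4 of [4].

**Theorem 1** *For every attack $a$ and every integer $M\ge0$, problems (2) and (3) both have optimal value $\Theta(a)$. Problem (2) has a binary optimal solution. Problem (3) has an optimal solution in which $B$ is an integer, $t$ and $y$ are binary, and*

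$$t^v_v\ge a_v,\qquad t^v_i=a_i,\qquad y^v_i\ge a_i,\qquad t^v_v+y^v_i\le 1+a_i \tag{4}$$

*for all $v\in\mathcal V$ and $i\in\mathcal V\setminus\{v\}$.*

Appendix A contains the proof. The theorem immediately reduces the attacker's problem to one level.

**Corollary 2** *Let $K\ge0$ be an integer. The minimum of $\Theta(a)$ over attacks on at most $K$ nodes equals the minimum of*

$$MB+\sum_{v\in\mathcal V}(t^v_v-a_v)$$

*over $B\ge0$ and binary $a,t,y$ satisfying $\sum_v a_v\le K$, (3b)–(3d) and (4).*

Indeed, for binary vectors satisfying (4) we have $(1-a_v)t^v_v=t^v_v-a_v$, and $(1-a_i)t^v_i=0$ for $i\ne v$. The displayed objective thus equals (3a), and by Theorem 1 its minimum for each fixed $a$ is $\Theta(a)$. This is formulation (19) of [4], with its objective written in linear form.

## 5 | COMPARISON AND EXTENSION

### 5.1 | Comparison with the earlier proof

In [4], primal integrality is proved by repeatedly moving fractions of controllers within and between components. The dual statement has separate constructions for two cases, depending on whether $M$ exceeds the number of components. The main construction selects connected subsets of the surviving components and defines $y$ by a formula with five branches. Constraint (3b) is then checked for four classes of nodes, and (3c) and (3d) each need a further argument.

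In Appendix A, one construction serves for all $M$, and the distinguished nodes are arbitrary. No dual constraint is examined individually, since feasibility follows from inequality (5) and a count of the distinguished nodes. No exchange argument is needed.

It is also remarked in [4] that primal integrality follows from the dual statement. This is correct if one uses the value of their dual solution and weak duality, as we do. The reason given there, total dual integrality, does not hold in general. Suppose that $M\ge2$ and that the unattacked nodes $1,2,3$ form a triangle. Put

$$s_1=s_2=s_3=z^1_{12}=z^2_{23}=z^3_{31}=\tfrac12$$

and set all other variables to zero. This feasible point of (2) is a vertex, because its nonzero coordinates are determined by the tight constraints $z^v_{v,v+1}=s_{v+1}$ and $s_v+z^v_{v,v+1}=1$, with indices modulo $3$. A totally dual integral system with integer right-hand sides has only integer vertices [2].

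### 5.2 | Extension to node weights

Weighted nodes are identified in [4, Section 6.4] as a difficult case for the bilevel approach. The argument of Appendix A extends to them as follows.

Let $w_v\ge0$ be the weight of node $v$. Replace (2a) by $\sum_v w_v\,\mathrm{out}^v_v$, so that the right-hand sides of (3b) and (3c) become $w_i$ and $w_v$. Let $n_1\ge n_2\ge\cdots$ now denote the component weights, followed by zeros, and define $\Theta(a)$ by (1). Serving the $M$ heaviest components gives a binary primal solution of value $\Theta(a)$.

Put $B=n_{M+1}$. Choose numbers $u_v\in[0,w_v]$ that vanish on $A$ and add up to $\min\{B,n_k\}$ on the $k$th component. For each $v$, take the selection that Appendix A makes for a marked node with multiplier $u_v$, and the selection for an unmarked node with multiplier $w_v-u_v$. By (5), each $s_i$ is subtracted with total multiplier at most $B$. Adding $B$ times (2b) therefore gives a feasible dual solution, and its value is

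$$MB+\sum_{v\notin A}(w_v-u_v)=MB+\sum_{k=1}^M(n_k-B)=\Theta(a).$$

This solution satisfies $t^v_i=w_va_i$ for $i\ne v$, and $t^v_v\ge w_va_v$ with equality on $A$.

Consequently, the weighted attack problem is solved by minimizing $MB+\sum_v(t^v_v-w_va_v)$ over binary $a$ and continuous $B,t,y\ge0$, subject to the weighted constraints (3b)–(3d) and

$$\sum_{v\in\mathcal V} a_v\le K,\qquad t^v_v\ge w_va_v,\qquad t^v_i=w_va_i\quad(i\ne v).$$

At any feasible point this objective is at least (3a), and hence at least $\Theta(a)$. For every attack, the solution just constructed attains $\Theta(a)$.

## 6 | FINAL REMARKS

The integrality results behind the bilevel formulation of [4] follow from a single sum of primal constraints. The upper bound uses only one property of the graph: an arc that starts in a component ends in that component or at an attacked node. The same sum gives an exact formulation for nonnegative node weights, whose computational performance we have not tested.

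## A | PROOF OF THEOREM 1

**Proof:** By weak duality, it suffices to find feasible solutions of (2) and (3) that have the required form and the value $\Theta(a)$.

*Primal solution.* Put one controller in each of the $M$ largest components, or in every component if there are fewer. Let every other node of these components send one unit of its commodity to the controller along a simple path inside the component. This is a binary feasible solution of (2) with value $\Theta(a)$.

*Dual solution.* Put $B=n_{M+1}$ and *mark* any $\min\{B,|C|\}$ nodes in each component $C$. All other nodes, including the attacked ones, are unmarked. For each node $v$, select the following constraints of commodity $v$:

- both (2c) and (2d) at every $i\in A\setminus\{v\}$; each such pair adds up to $\mathrm{in}^v_i\le0$;
- if $v$ is unmarked, (2d) at $i=v$;
- if $v$ is marked, (2c) at every other node $i$ of its component.

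Give multiplier $1$ to the selected constraints and $0$ to the rest of (2c)–(2d). Then $t$ and $y$ are binary, and (4) can be read off the list. Let $L^v\le r^v$ be the sum of the constraints selected for $v$.

If $v$ is unmarked, then $r^v=1-a_v$ and $L^v\succeq\mathrm{out}^v_v$. If $v$ is marked and lies in component $C$, then $r^v=0$ and, as $\mathrm{in}^v_v=0$,

$$L^v=\mathrm{out}^v_v+\sum_{i\in C\cup A}\mathrm{in}^v_i-\sum_{i\in C}\mathrm{out}^v_i\ \succeq\ \mathrm{out}^v_v-\sum_{i\in C}s_i, \tag{5}$$

because every arc that starts in $C$ ends in $C\cup A$.

Now sum over $v$. A component has at most $B$ marked nodes, so each $s_i$ is subtracted at most $B$ times. Hence

$$B\sum_{i\in\mathcal V}s_i+\sum_{v\in\mathcal V}L^v\ \succeq\ \sum_{v\in\mathcal V}\mathrm{out}^v_v,$$

which says that $(B,t,y)$ is feasible for (3). Its value is $MB+\sum_v r^v$, where the sum counts the unmarked nodes outside $A$. Since $n_k\ge B$ for $k\le M$ and $n_k\le B$ for $k>M$, this value is

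$$MB+\sum_{k=1}^{M}(n_k-B)=\Theta(a).\qquad\blacksquare$$
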